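# A One-Inequality Proof of Complete Protection in Anti-Malware Sandbox Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sandbox game of Sikdar et al. (AAMAS 2022), anti-malware (AM) commits to a rule for generating sandboxes, and malware (M) then decides in which environments to attack. Their main theorem says that if AM defends at most half of all machines, then there is an equilibrium in which it protects every machine it defends. We prove this theorem from the fact that a weighted average of two numbers is at most the larger one. The proof tracks a single probability and checks no conditions on individual machine types. We also prove together their two theorems for the case where every machine is defended. Finally, we add a converse: we determine all strategies that give complete protection when M breaks ties in AM's favor, and show that none exists if more than half of the machines are defended.

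## 1 Introduction

An anti-malware program (AM) can test a suspicious program by running it in a *sandbox* before admitting it to a real machine. Malware (M) can pass this test by hiding in environments that it suspects are sandboxes. Hiding has a price, since M also gives up the real machines that present those environments.

Sikdar, Ruan, Han, Pitimanaaree, Blackthorne, Yener and Xia [1] modeled this trade-off as a game. Their main result, Theorem 3 of [1], concerns an AM that defends a fraction $D\le\frac12$ of all machines. If its sandboxes imitate the *undefended* machines, then M can do no better than to attack everywhere and be caught by every sandbox. M's payoff is a quadratic function, generally not concave, with one variable per machine type. Yet the threshold $\frac12$ does not depend on the types. This suggests a question:

*Can complete protection be proved without analyzing M's choices type by type?*

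### 1.1 Our Contributions

We give such a proof, based on one observation. **If a sandbox copies a random machine from some population, then the probability of catching M equals M's attack rate on that population.**

Take the population to be the undefended machines, and call the rate $x$. Then M captures a fraction $x$ of the undefended machines and at most a fraction $1-x$ of the defended ones. If the undefended group is at least as large as the defended group, M can do no better than $x=1$. This is the entire argument.

Theorems 1–3 below are numbered as in [1], and our proofs use no outside results.

- For $D\le\frac12$, we prove the main theorem of [1] at full strength, including the boundary $D=\frac12$ (Theorem 3).
- For $D=1$, the same observation gives one proof, without derivatives, of the other two theorems of [1] (Theorems 1 and 2).
- For every $D$, with ties broken in AM's favor as in [1], we characterize the strategies that protect all defended machines. They exist exactly when $D\le\frac12$ (Theorem 4). The other proofs do not depend on this addition.

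## 2 Related Work

**The original proofs.** The model, the three optimal strategies, and Theorems 1–3 are due to Sikdar et al. [1]. We know of no other proof of these theorems. In the notation of Section 3, their proof of Theorem 3 has three steps. It first rearranges M's payoff against a naïve strategy $\pi$ into

$$
\sum_m\rho_m(a_m-D\pi_m)+D-\Big(1-\sum_m\pi_m\rho_m\Big)\sum_r d_r(1-\rho_r).
$$

It then maximizes this expression under the auxiliary conditions $D\pi_m\le a_m$, one for each type. Finally, it verifies these conditions for the proposed strategy.

Our proof needs neither the rearrangement nor the auxiliary conditions. Our bound can be extracted from their expression by dropping its last term and substituting the strategy. The simplification lies in reading the bound directly from the rules of the game, as a statement about one number. Theorem 4 shows that nothing is lost: it recovers their sufficient condition, extends it to all strategies, and proves it necessary.

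For Theorems 1 and 2 the gain is smaller. The lower bound for M and the calculation for Theorem 2 are those of [1]. We merge the two proofs and replace a gradient computation by the inequality $t(1-t)\le\frac14$.

**Other detection games.** MacQueen et al. [2] study a defender who commits to a random set of malware detection tools. Decoys that resemble real targets are a familiar idea from honeypot games, such as those of Píbil et al. [3]. Kovarik et al. [4] study AI systems that reason about whether they are being tested or deployed. These works concern different games.

## 3 Modeling the Sandbox Game

We recall the game of [1].

**Real World Settings.** There is a finite set $\mathcal M$ of environment types. A fraction $e_m$ of all machines have type $m$. This fraction splits as $e_m=d_m+a_m$ into a defended part $d_m\ge0$ and an undefended part $a_m\ge0$. We put $D=\sum_m d_m$, so that $\sum_m a_m=1-D$. (In [1], the undefended part $a_m$ is denoted by the symbol $1-d_m$.) We write $\mathbf 1$ for the all-ones vector.

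**AM's Strategy Space.** On a defended machine of type $r$, AM generates a sandbox of type $m$ with probability $\pi^r_m$, where $\sum_m\pi^r_m\le1$. With the remaining probability it generates none. A *naïve* AM must use the same vector $\pi^r$ for all $r$. A *sophisticated* AM has no such restriction.

**M's Strategy Space.** M chooses $\rho\in[0,1]^{\mathcal M}$ and attacks with probability $\rho_m$ in an environment of type $m$, whether real or simulated. An attack in a sandbox is caught, and M then never reaches the real machine. On a defended machine of type $r$, M is therefore caught with probability

$$
c_r=\pi^r\cdot\rho .
$$

**Utility Functions.** The expected fraction of all machines that are defended and nevertheless captured is

$$
L(\pi,\rho)=\sum_r d_r\,\rho_r\,(1-c_r).
$$

M counts all machines that it captures, and AM counts the defended machines that stay safe:

$$
u_{\mathrm M}=a\cdot\rho+L,\qquad u_{\mathrm{AM}}=D-L .
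$$

These are the utilities in Figure 2 of [1], where the terms of $u_{\mathrm{AM}}$ add up to $\sum_r d_r\,[c_r+(1-c_r)(1-\rho_r)]=D-L$. Both are affine in $\pi$, so a lottery over AM's strategies is equivalent to its average.

**Solution Concept.** AM commits first, and M best responds. An *AM-optimal subgame perfect equilibrium (SPNE)* is a pair $(\pi,\rho)$ that maximizes $u_{\mathrm{AM}}$ among all pairs in which $\rho$ maximizes $u_{\mathrm M}(\pi,\cdot)$. Thus ties are broken in AM's favor. *Complete protection* means $u_{\mathrm{AM}}=D$. This is the largest possible value, since $L\ge0$.

**Natural Strategies.** Each strategy in the table copies a random machine from some population. Its catch probability is M's attack rate on that population.

| Strategy | Population copied | Definition | Catch probability $c_r$ |
|---|---|---|---|
| EXISTENCE | all machines | $\pi^r=e$ | $e\cdot\rho$ |
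| EMULATE | machines of type $r$ | $\pi^r_r=1$ | $\rho_r$ |
| UNDEFENDED (for $D<1$) | undefended machines | $\pi^r=a/(1-D)$ | $a\cdot\rho/(1-D)$ |

## 4 SPNE When All Machines Are Defended

Here every successful attack requires M to hide once and then attack once. AM does best by making the two attack rates equal.

**Theorem 1** ([1]). *If $D=1$ and AM is naïve, then EXISTENCE is AM-optimal in equilibrium, with utility $\frac34$.*

**Theorem 2** ([1]). *If $D=1$ and AM is sophisticated, then EMULATE is AM-optimal in equilibrium, with utility $\frac34$.*

*Proof of Theorems 1 and 2.* We have $d=e$ and $u_{\mathrm M}=L=1-u_{\mathrm{AM}}$. Against any $\pi$, the choice $\rho=\frac12\mathbf 1$ gives $c_r\le\frac12$, and hence $L\ge\frac14$. So no equilibrium gives AM more than $\frac34$. Under EXISTENCE and EMULATE respectively,

$$
L=(e\cdot\rho)(1-e\cdot\rho)\qquad\text{and}\qquad L=\sum_r e_r\,\rho_r(1-\rho_r).
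$$

Both are at most $\frac14$ for every $\rho$, because $t(1-t)\le\frac14$. Thus $\frac12\mathbf 1$ is a best response to either strategy, and AM obtains $\frac34$. ∎

## 5 SPNE When Some Machines Are Undefended

We now prove the main theorem.

**Theorem 3** ([1]). *Suppose $D\le\frac12$. Always attacking is a best response to UNDEFENDED, and AM then protects every defended machine. Hence this pair is an AM-optimal SPNE, with $u_{\mathrm{AM}}=D$, whether AM is naïve or sophisticated.*

*Proof.* Fix any $\rho$, and let $x=a\cdot\rho/(1-D)\in[0,1]$ be its attack rate on undefended machines. UNDEFENDED catches M on each defended machine with the same probability $x$. Since $D\le1-D$,

$$
u_{\mathrm M}\;\le\;(1-D)\,x+D\,(1-x)\;\le\;1-D. \tag{1}
$$

Always attacking captures all undefended machines and no defended ones. It therefore attains the bound $1-D$, and it gives AM the largest possible utility, $D$. ∎

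If $D<\frac12$, the second inequality in (1) is strict unless $x=1$. In that case *every* best response is caught with certainty, so tie-breaking plays no role. If in addition $a_m>0$ for all $m$, then $x=1$ forces $\rho=\mathbf 1$, and the best response is unique. The next example shows why these refinements need their hypotheses.

**Example 1.** Take two types $A$ and $B$. All machines of type $A$ are defended and none of type $B$ are, so $d=(D,0)$ and $a=(0,1-D)$, where $0<D\le\frac12$. UNDEFENDED always presents type $B$, and

$$
u_{\mathrm M}=(1-D)\rho_B+D\rho_A(1-\rho_B).
$$

Every $\rho$ with $\rho_B=1$ is a best response, so the best response is not unique. At $D=\frac12$, attacking only in environment $A$ is also a best response, and it captures every defended machine. The tie-breaking convention of [1] is therefore needed at the boundary. ■

**Impact.** Inequality (1) concedes to M every defended machine whose sandbox it passes. Theorem 3 therefore holds, with the same proof, against a stronger M that uses $\rho$ in sandboxes and on undefended machines but may act arbitrarily after passing a sandbox.

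## 6 Characterizing Complete Protection

For any strategy $\pi$, let $s_m=\sum_r d_r\pi^r_m$. This is the expected number of sandboxes of type $m$, divided by the total number of machines. Complete protection turns out to require that sandboxes never outnumber the undefended machines that they resemble.

**Theorem 4.** *For any $D$, a strategy $\pi$ admits a best response with $u_{\mathrm{AM}}=D$ if and only if both of the following hold:*

1. *AM always generates a sandbox, that is, $\pi^r\cdot\mathbf 1=1$ whenever $d_r>0$.*
2. *$s_m\le a_m$ for every type $m$.*

*Consequently, an equilibrium with complete protection exists if and only if $D\le\frac12$.*

*Proof.* Assume both conditions. The first gives $s\cdot\mathbf 1=D$. So for every $\rho$,

$$
0\le L\le\sum_r d_r(1-c_r)=s\cdot(\mathbf 1-\rho)\le a\cdot(\mathbf 1-\rho).
$$

Hence $u_{\mathrm M}\le1-D$. At $\rho=\mathbf 1$ we have $L=0$ and $u_{\mathrm M}=1-D$, so this is a best response with $u_{\mathrm{AM}}=D$.

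Conversely, suppose some best response has $L=0$. It earns at most $1-D$, and therefore so does every strategy of M. In other words,

$$
L(\pi,\rho)\le a\cdot(\mathbf 1-\rho)\qquad\text{for all }\rho. \tag{2}
$$

At $\rho=\mathbf 1$, this reads $\sum_r d_r(1-\pi^r\cdot\mathbf 1)\le0$. Every summand is nonnegative, so condition 1 follows.

Now fix $m$ and $0<\varepsilon<1$. Set $\rho_m=1-\varepsilon$ and all other coordinates to $1$. Whenever $d_r>0$, we have $1-c_r=\varepsilon\pi^r_m$ and $\rho_r\ge1-\varepsilon$. By (2),

$$
(1-\varepsilon)\,\varepsilon\, s_m\le L\le\varepsilon\, a_m .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives condition 2.

Finally, the two conditions imply $D=s\cdot\mathbf 1\le a\cdot\mathbf 1=1-D$, so $D\le\frac12$ is necessary. It is sufficient by Theorem 3. ∎

## 7 Guidelines for AM

The first two guidelines are those of [1]. The third follows from Theorem 4.

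- If $D=1$, AM should copy either a random real machine or the machine being defended.
- If $D\le\frac12$, AM should copy a random undefended machine. At $D=\frac12$, complete protection may depend on how M breaks ties.
- If $D>\frac12$, AM must accept some loss against a best-responding M, even if it tailors its sandboxes to each machine type.

## 8 Conclusions and Future Work

The complete protection theorem of [1] reduces to comparing the sizes of two groups. When sandboxes copy the undefended machines, the fractions of the defended and undefended groups that M captures sum to at most one. If the undefended group is at least as large, taking all of it is a best response.

We have not determined AM's optimal strategy for $\frac12<D<1$, where [1] uses quadratically constrained quadratic programs. It would be interesting to know whether copying a suitable population is provably close to optimal in that range, as the experiments in [1] suggest for EXISTENCE.

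## References

[1] S. Sikdar, S. Ruan, Q. Han, P. Pitimanaaree, J. Blackthorne, B. Yener, and L. Xia. Anti-Malware Sandbox Games. In *Proc. AAMAS*, 2022. arXiv:2202.13520.

[2] R. MacQueen, N. Bombardieri, J. R. Wright, and K. Ali. Game-Theoretic Malware Detection. arXiv:2012.00817, 2020.

[3] R. Píbil, V. Lisý, C. Kiekintveld, B. Bošanský, and M. Pěchouček. Game Theoretic Model of Strategic Honeypot Selection in Computer Networks. In *Proc. GameSec*, 2012.

[4] V. Kovarik, E. O. Chen, S. Petersen, A. Ghersengorin, and V. Conitzer. AI Testing Should Account for Sophisticated Strategic Behaviour. arXiv:2508.14927, 2025.
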